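# A short proof of the facet characterization of hypercycle inequalities for the disjunctively constrained knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The Disjunctively Constrained Knapsack Problem is a knapsack problem in which certain pairs of items may not be selected together. Ben Salem, Taktak, Mahjoub and Ben-Abdallah introduced the hypercycle inequalities for its polytope and characterized those that define facets. We give a short, self-contained proof of their theorem. After the variables in the support of the inequality are complemented, the span of the tight solutions splits into a direct sum. This identity gives necessity and sufficiency at once, together with the exact dimension of the face. It also yields their facet results for cliques of at least two items and for odd hypercycles, and a corrected characterization for cover inequalities.

**Keywords** Knapsack problem · Conflict graph · Independence system · Polytope · Facet · Hypercycle

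## 1 Introduction

Let $V=\{1,\dots,n\}$ be a set of items with nonnegative profits $p_i$ and weights $w_i$, let $c$ be a capacity, and let $G=(V,E)$ be a graph whose edges join conflicting items. The *Disjunctively Constrained Knapsack Problem* (DCKP) asks for a most profitable set of items that has weight at most $c$ and contains no edge of $G$. It includes the knapsack and independent set problems, and is therefore NP-hard.

The problem goes back to Yamada et al. (2002). Hifi and Michrafy (2007) give exact algorithms, and Pferschy and Schauer (2009) treat special classes of conflict graphs. The polyhedral study was begun by Ben Salem et al. (2018). Their central result, Theorem 7 of that paper, characterizes the facet-defining *hypercycle inequalities*, which extend the odd-cycle inequalities. We know of no later proof of this theorem.

Facets with 0–1 coefficients have a longer history in related settings. Balas (1975), Hammer et al. (1975) and Wolsey (1975) treat the knapsack polytope. Chvátal (1975) and Balas and Zemel (1977) treat independent sets, and Euler et al. (1987) and Laurent (1989) treat general independence systems. The classical way to extend a facet from its support to all the variables is sequential lifting (Padberg 1973; Nemhauser and Trotter 1974). A close relative of our facet criterion is Proposition 2 of Chen and Zhu (2022). For the ordinary knapsack polytope, it separates the facet property into a condition on the support and a condition on the other variables.

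The proof of Ben Salem et al. uses three separate arguments for necessity. For sufficiency, it introduces a second facet-defining inequality, transfers affine independence to complementary sets, solves a nonsingular linear system for the coefficients on the support, and then determines the other coefficients. A proof by lifting would need the restricted polytope, the lifting theorem and a separate converse.

We instead compute the span of the tight solutions directly, by checking two inclusions. This replaces all those steps except the one for the divisibility condition, which follows from the equality case of the count that proves validity. The ingredients are standard. Complementing variables is the usual passage from independence systems to set covering. Comparing two tight solutions that differ in one item underlies lifting with coefficient zero, and is also used by Ben Salem et al. Our contribution is to reduce the theorem to a single dimension formula built from these two operations.

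Section 2 defines the polytope and proves the formula. Section 3 applies it to clique, cover and hypercycle inequalities, and Sect. 4 concludes. The main theorem is Theorem 4. Its proof needs only Sect. 2 and Proposition 1, and uses no result from the works cited above.

## 2 Formulation and polyhedral analysis

The DCKP is the integer program

$$\max\Big\{\sum_{i\in V}p_ix_i \;:\; \sum_{i\in V}w_ix_i\le c,\quad x_i+x_j\le 1 \text{ for all } (i,j)\in E,\quad x\in\{0,1\}^V\Big\}.$$

Following Ben Salem et al. (2018), we assume throughout that $w_i\le c$ for every item, and that $E$ includes every pair of distinct items with $w_i+w_j>c$.

For $U\subseteq V$, let $x^U$ be its incidence vector, and write $x(U)=\sum_{i\in U}x_i$. Let $\mathbb R^U$ be the subspace of $\mathbb R^V$ spanned by the unit vectors $e_i$, $i\in U$. A set $T\subseteq V$ is a *solution* if $x^T$ is feasible. Every subset of a solution is a solution. Put

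$$\mathrm{DCKP}(G)=\operatorname{conv}\{x^T : T \text{ is a solution}\}.$$

This polytope contains $0,e_1,\dots,e_n$, so its facets are its faces of dimension $n-1$. The empty face has dimension $-1$.

We use the following elementary fact. On a hyperplane that misses the origin, affine and linear independence coincide. Indeed, the equation of the hyperplane forces the coefficients of any linear dependence to sum to zero.

Let $W\subseteq V$, let $t\ge1$ be an integer, and consider the inequality

$$x(W)\le |W|-t. \tag{1}$$

Call $S\subseteq W$ *admissible* if $|S|=t$ and $W\setminus S$ is a solution. Define

$$
\begin{aligned}
L&=\operatorname{span}\{x^S : S\text{ is admissible}\}\subseteq\mathbb R^W,\\
J&=\{j\in V\setminus W : (W\setminus S)\cup\{j\}\text{ is a solution for some admissible } S\}.
\end{aligned}
$$

**Theorem 1** *If (1) is valid for $\mathrm{DCKP}(G)$, then the face $F$ that it defines satisfies*

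$$\dim F=\dim L+|J|-1.$$

*In particular, $F$ is a facet if and only if $L=\mathbb R^W$ and $J=V\setminus W$.*

*Proof* The vertices of $F$ are the vectors $x^T$ of the *tight* solutions, those with $|W\setminus T|=t$. Replace $x_i$ by $1-x_i$ for all $i\in W$. This affine bijection sends $x^T$ to

$$y^T=x^{W\setminus T}+x^{T\setminus W}.$$

For tight $T$, these vectors lie on the hyperplane $y(W)=t\neq0$, so their linear span $Y$ has dimension $\dim F+1$. It suffices to show that

$$Y=L\oplus\mathbb R^J, \tag{2}$$

where the sum is direct because $J\cap W=\emptyset$.

Let $T$ be tight. Since its subsets are solutions, $W\setminus T$ is admissible and $T\setminus W\subseteq J$. Hence $y^T\in L\oplus\mathbb R^J$.

Conversely, $Y$ contains $x^S=y^{W\setminus S}$ for every admissible $S$. For $j\in J$, with $S$ as in the definition of $J$, it also contains $e_j=y^{(W\setminus S)\cup\{j\}}-y^{W\setminus S}$. This proves (2). □

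## 3 Valid inequalities

Each family below has the form (1), so its facets are found by identifying $L$ and $J$.

### 3.1 Clique inequalities

A solution contains at most one item of a clique $K$ of $G$. Hence the inequality

$$x(K)\le1 \tag{3}$$

is valid. The following is Theorem 5 of Ben Salem et al. (2018) for $|K|\ge2$. Its analogue for independent sets is due to Padberg (1973).

**Theorem 2** *For a clique $K$ with $|K|\ge2$, inequality (3) defines a facet of $\mathrm{DCKP}(G)$ exactly when $K$ is maximal.*

*Proof* Take $W=K$ and $t=|K|-1$. The admissible sets have incidence vectors $x^K-e_i$, $i\in K$. Their sum is $t\,x^K$, so $L$ contains $x^K$ and hence every $e_i$, $i\in K$. Thus $L=\mathbb R^K$. An item $j\notin K$ belongs to $J$ exactly when it is nonadjacent to some item of $K$. Now apply Theorem 1. □

### 3.2 Cover inequalities

We call any set of items that is not a solution a *cover*. This is the convention in Theorem 7 of Ben Salem et al. (2018). A cover is *minimal* if all its proper subsets are solutions. Every cover $C$ gives the valid inequality

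$$x(C)\le|C|-1. \tag{4}$$

**Theorem 3** *For a cover $C$, inequality (4) defines a facet of $\mathrm{DCKP}(G)$ exactly when*

*(i) $C$ is minimal, and*

*(ii) for each $j\in V\setminus C$ there is $i\in C$ such that $(C\setminus\{i\})\cup\{j\}$ is a solution.*

*Proof* Take $W=C$ and $t=1$. Then $L$ is spanned by the vectors $e_i$, $i\in C$, for which $C\setminus\{i\}$ is a solution. So (i) says that $L=\mathbb R^C$, and (ii) says that $J=V\setminus C$. Now apply Theorem 1. □

**Remark 1** This corrects Theorem 6 of Ben Salem et al. (2018). For an item $j\notin C$ with no conflict in $C$, that theorem requires only $w_j<\max_{i\in C}w_i$. Take weights $(3,3,3,2)$, capacity $7$, no conflicts and $C=\{1,2,3\}$. All the conditions of that theorem hold. However, any three items weigh at least $8$, so (ii) fails and (4) does not define a facet. Their hypercycle characterization is not affected.

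### 3.3 Hypercycle inequalities

Let $H$ be the hypergraph on $V$ whose hyperedges are the minimal covers, which include the edges of $G$. A *hypercycle* is a sequence $(v_1,E_1,v_2,\dots,v_k,E_k,v_1)$ of nodes and hyperedges with $k\ge1$ and $v_i,v_{i+1}\in E_i$. Indices are taken modulo $k$, and repetitions are allowed.

Put $W=E_1\cup\dots\cup E_k$. Let $q$ be a positive integer such that every node lies in $E_i$ for at most $q$ indices $i$, and put $t=\lceil k/q\rceil$. The associated *hypercycle inequality* is

$$x(W)\le|W|-\left\lceil \frac kq\right\rceil. \tag{5}$$

**Proposition 1** *Inequality (5) is valid for $\mathrm{DCKP}(G)$, and every admissible set meets each of $E_1,\dots,E_k$.*

*Proof* Let $T$ be a solution and $S=W\setminus T$. No $E_i$ is contained in $T$, so $S$ meets every $E_i$. Therefore

$$k\le\sum_{i=1}^k|S\cap E_i|\le q|S|. \tag{6}$$

Hence $|S|\ge t$, which is (5) for $x^T$. Every admissible set $S$ arises in this way, with $T=W\setminus S$. □

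In defining these inequalities, Ben Salem et al. require that a quantity equal to $q|W|-k$ is not a multiple of $q$. Equivalently, $q$ does not divide $k$. They list this again as a condition in their theorem, and under their definition it holds automatically.

We prove that this condition is necessary under a weaker assumption. Call the data *degenerate* if $E_1=\dots=E_k$ and $q=k$. Their definition excludes this case, so the following statement contains their Theorem 7 in full.

**Theorem 4** *Suppose that the data are not degenerate. Then (5) defines a facet of $\mathrm{DCKP}(G)$ if and only if the following three conditions hold.*

*(i) For each $j\in V\setminus W$, there is a set $S\subseteq W$ of size $\lceil k/q\rceil$ that meets every $E_i$ and for which $(W\setminus S)\cup\{j\}$ is not a cover.*

*(ii) There are sets $S_1,\dots,S_{|W|}\subseteq W$ of size $\lceil k/q\rceil$, each meeting every $E_i$, such that no $W\setminus S_h$ is a cover and $x^{S_1},\dots,x^{S_{|W|}}$ are affinely independent.*

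*(iii) The integer $q$ does not divide $k$.*

*Proof* The sets in (i) and (ii) are admissible, and every admissible set meets every $E_i$ by Proposition 1. Thus (i) says that $J=V\setminus W$. The vectors of the admissible sets lie on the hyperplane $x(W)=t\ne0$, so (ii) says that $L=\mathbb R^W$. By Theorem 1, (5) defines a facet if and only if (i) and (ii) hold.

It remains to see that (ii) implies (iii). Assume (ii), and suppose that $k=qt$. For admissible $S$, equality then holds throughout (6), so $|S\cap E_i|=1$ for every $i$. The linear form $t\,x(E_i)-x(W)$ therefore vanishes on $L=\mathbb R^W$. It would equal $-1$ at $e_v$ for any $v\in W\setminus E_i$, so $E_i=W$ for every $i$. It follows that $k\le q$, and hence $k=q$. The data are then degenerate, a contradiction. □

**Remark 2** The degenerate case must be excluded for (iii) to be necessary. Take two conflicting items, and traverse their edge twice with $k=q=2$. Then (5) is $x_1+x_2\le1$, which defines a facet. The first paragraph of the proof shows that (i) and (ii) alone characterize the facets in all cases, degenerate or not.

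Theorem 1 also gives the dimension when the conditions fail. Consider the instance $(P_2)$ of Ben Salem et al. (2018), with weights $(1,4,3,1,1,1,1)$, capacity $7$ and conflicts $(1,5),(1,6),(4,5),(4,6)$. The inequality derived there is $x_1+\dots+x_6\le3$, so $W=\{1,\dots,6\}$ and $t=3$. The admissible sets are

$$\{1,2,4\},\quad\{1,3,4\},\quad\{2,5,6\},\quad\{3,5,6\}.$$

Their vectors span a space of dimension $3$, and $J=\{7\}$. Hence the face has dimension $3$. It is not a facet, although it is described as one in that paper.

Finally, we recover the sufficient condition for odd hypercycles in Theorem 8 of Ben Salem et al. (2018). The connectivity step in the proof is the familiar one from Chvátal (1975) and Laurent (1989).

**Theorem 5** *Consider a hypercycle with distinct nodes $v_1,\dots,v_k$ and distinct hyperedges, where $k=2l+1$ and $q=2$. For $v\in E_i$, put*

$$S_i(v)=\{v\}\cup\{v_{i+2},v_{i+4},\dots,v_{i+2l}\}.$$

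*Suppose that*

*(i) every set $W\setminus S_i(v)$ is a solution, and*

*(ii) for each $j\in V\setminus W$, some set $(W\setminus S_i(v))\cup\{j\}$ is a solution.*

*Then (5) defines a facet of $\mathrm{DCKP}(G)$.*

*Proof* For $1\le m\le l$, the node $v_{i+2m}$ lies in $E_{i+2m-1}$ and $E_{i+2m}$. Since $q=2$, it does not lie in $E_i$. Thus $|S_i(v)|=l+1=t$, and every $S_i(v)$ is admissible by (i). By (ii), $J=V\setminus W$.

For $u,v\in E_i$, we have $e_u-e_v=x^{S_i(u)}-x^{S_i(v)}\in L$. Consecutive hyperedges intersect, so $e_u-e_v\in L$ for all $u,v\in W$. These differences span the hyperplane $x(W)=0$ of $\mathbb R^W$. The vector $x^{S_1(v_1)}\in L$ lies outside that hyperplane, so $L=\mathbb R^W$. Theorem 1 completes the proof. □

## 4 Concluding remarks

The facet characterization of hypercycle inequalities follows from the direct sum (2) and the count (6). The first two conditions say that the two summands are as large as possible. The third follows from the second, except in the degenerate case.

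The proof of Theorem 4 uses neither the cyclic order of the hyperedges nor the form of the knapsack constraint. It therefore applies unchanged to any nonempty finite list of dependent sets in an independence system whose singletons are independent. This includes the multidimensional knapsack problem with conflicts, provided that the weights are nonnegative and each item fits on its own.

## References

Balas E (1975) Facets of the knapsack polytope. Math Program 8:146–164

Balas E, Zemel E (1977) Critical cutsets of graphs and canonical facets of set-packing polytopes. Math Oper Res 2(1):15–19

Ben Salem M, Taktak R, Mahjoub AR, Ben-Abdallah H (2018) Optimization algorithms for the disjunctively constrained knapsack problem. Soft Comput 22:2025–2043

Chen R, Zhu H (2022) The complexity of recognizing facets for the knapsack polytope. arXiv:2211.03311

Chvátal V (1975) On certain polytopes associated with graphs. J Comb Theory Ser B 18:138–154

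Euler R, Jünger M, Reinelt G (1987) Generalizations of cliques, odd cycles and anticycles and their relation to independence system polyhedra. Math Oper Res 12(3):451–462

Hammer PL, Johnson EL, Peled UN (1975) Facet of regular 0–1 polytopes. Math Program 8:179–206

Hifi M, Michrafy M (2007) Reduction strategies and exact algorithms for the disjunctively constrained knapsack problem. Comput Oper Res 34(9):2657–2673

Laurent M (1989) A generalization of antiwebs to independence systems and their canonical facets. Math Program 45:97–108

Nemhauser GL, Trotter LE Jr (1974) Properties of vertex packing and independence system polyhedra. Math Program 6:48–61

Padberg MW (1973) On the facial structure of set packing polyhedra. Math Program 5:199–215

Pferschy U, Schauer J (2009) The knapsack problem with conflict graphs. J Graph Algorithms Appl 13(2):233–249

Wolsey LA (1975) Faces for a linear inequality in 0–1 variables. Math Program 8:165–178

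Yamada T, Kataoka S, Watanabe K (2002) Heuristic and exact algorithms for the disjunctively constrained knapsack problem. Inform Process Soc Jpn J 43(9)
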